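# Norm convergence in Newton's method for real symmetric eigenvalue problems: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Kim (Numer Math 142:941–971, 2019, Theorem 1) concerns Newton's method for a functional whose nonzero critical points are eigenvectors of a real symmetric matrix. It asserts that, under nondegeneracy assumptions, the iterates converge to an eigenvector whenever their norms converge. This is false as stated: for every nonscalar symmetric matrix and every admissible parameter, there is a cycle of period two that satisfies all the assumptions. Under the same assumptions, we give a short proof that the iterates either converge to an eigenvector or asymptotically alternate between two explicit points. We then show that Kim's assertion holds for almost every initial vector. The same method gives a short proof of his global convergence theorem for a truncated iteration with a negative parameter, with one hypothesis removed.

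**Mathematics Subject Classification** 49M15 · 65F15

## 1 Introduction

Eigenvectors of a real symmetric matrix can be computed as critical points of an unconstrained functional, and Newton's method for such functionals is closely related to shifted inverse iteration [1]. Kim [2, 3] proposed a functional for which the shift is determined by the norm of the current iterate. The main theorem of [3], Theorem 1, states that convergence of the norms forces the iterates to converge to an eigenvector. Its proof takes several pages, and begins by showing through nested contradictions that the angle between consecutive iterates tends to zero along a subsequence.

That step is incorrect, and **the theorem as printed is false, so it cannot be proved at full strength**. For the matrix $\operatorname{diag}(0,2)$ and the parameter $\gamma=1$, the iteration exchanges the two vectors $\frac14[\pm1\ \ \sqrt3]^T$. They have the same norm, and neither is an eigenvector. We are not aware of an earlier correction.

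We keep all of Kim's hypotheses, add none, and determine what follows from them. The proof is short because it starts from the eigencomponents rather than the angle. Only the components whose eigenvalues are nearest to the limiting shift survive, and on the real line there are at most two such eigenvalues. If there is one, Kim's conclusion follows at once. If there are two, the iterates asymptotically alternate. A separate argument shows that the second case occurs only for a null set of initial vectors.

Comparing ratios of eigencomponents is the classical way to analyze inverse iteration [4], and Kim also uses it late in his proof, after [3, (13)]. The closest precedent for our dichotomy is the theorem of Parlett and Kahan [5], [4, Theorem 4.9.1]. It says that Rayleigh quotient iteration approaches either an eigenvector or the bisectors of a pair of eigenvectors. The exceptional initial vectors form a null set for that iteration too; see Batterson and Smillie [6]. These results concern a different shift. Our proofs use neither them nor any result of [2, 3].

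Section 2 contains the corrected theorem, its almost-everywhere form, and a short proof of the global convergence theorem [3, Theorem 3]. In Sect. 3 we verify the example above and locate the error in [3]. Section 4 concludes.

## 2 Analysis of Newton's method

Let $A$ be a real symmetric $N\times N$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_N$, where $\lambda_1<\lambda_N$. The functional of [2, 3] is

$$F_A(\mathbf x)=\frac12\langle \mathbf x,A\mathbf x\rangle+\frac\gamma2\|\mathbf x\|^2-\gamma\|\mathbf x\|. \tag{1}$$

Put $M=I+\frac1\gamma A$, with eigenvalues $\mu_j=1+\lambda_j/\gamma$. Until Sect. 2.3 we assume, as in [3, Theorem 1], that $\gamma>\max(0,-\lambda_1)$. Thus every $\mu_j$ is positive.

### 2.1 Convergence of Newton's method

For $\mathbf x\ne0$, write $\sigma=1/\|\mathbf x\|$ and $\mathbf y=\mathbf x/\|\mathbf x\|$. Then

$$\tfrac1\gamma\nabla F_A(\mathbf x)=M\mathbf x-\mathbf y,\qquad \tfrac1\gamma\nabla^2F_A(\mathbf x)=H(\mathbf x):=M-\sigma I+\sigma\mathbf y\mathbf y^T .$$

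Since $H(\mathbf x)\mathbf x=M\mathbf x$, Newton's method takes the form

$$\left(M-\sigma_kI+\sigma_k\mathbf y_k\mathbf y_k^T\right)\mathbf x_{k+1}=\mathbf y_k, \tag{2}$$

where $\sigma_k=1/\|\mathbf x_k\|$ and $\mathbf y_k=\mathbf x_k/\|\mathbf x_k\|$. This is [3, (2)]. Multiplying by $\mathbf y_k^T$ gives $\mathbf y_k^TM\mathbf x_{k+1}=1$. Hence $\mathbf x_{k+1}\neq0$ and

$$\mathbf y_k^TM\mathbf y_{k+1}=\frac1{\|\mathbf x_{k+1}\|}. \tag{3}$$

Dividing (2) by $\|\mathbf x_{k+1}\|$ gives

$$(M-\sigma_kI)\mathbf y_{k+1}=\tau_k\mathbf y_k,\qquad \tau_k=\frac1{\|\mathbf x_{k+1}\|}-\sigma_k\mathbf y_k^T\mathbf y_{k+1}. \tag{4}$$

Call $\mathbf x_0\neq0$ *regular* if, for every $k\ge0$, the system (2) is nonsingular and $\|\mathbf x_k\|\ne\frac{\gamma}{\gamma+\lambda_j}$ for all $j$. The second condition says that $\sigma_k$ is not an eigenvalue of $M$.

For eigenvalues $\lambda_i<\lambda_j$ with unit eigenvectors $\mathbf q_i,\mathbf q_j$, define

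$$\eta_{ij}=\frac{2\gamma}{2\gamma+\lambda_i+\lambda_j},\qquad \theta=\frac{\lambda_j-\lambda_i}{2(2\gamma+\lambda_i+\lambda_j)},\qquad \mathbf p_\pm=\eta_{ij}\left(\pm\sqrt\theta\,\mathbf q_i+\sqrt{1-\theta}\,\mathbf q_j\right). \tag{5}$$

If we write $\mu_i=\sigma-d$ and $\mu_j=\sigma+d$, then $\eta_{ij}=1/\sigma$ and $\theta=d/(2\sigma)\in(0,\frac12)$.

Theorem 1 of [3] has the same hypotheses as the next theorem, and asserts that (i) always holds.

**Theorem 1** *Let $\gamma>\max(0,-\lambda_1)$, let $\mathbf x_0$ be regular, and suppose that $\|\mathbf x_k\|\to\eta>0$. Then exactly one of the following holds.*

*(i) For some $i$, we have $\eta=\frac\gamma{\gamma+\lambda_i}$, and $\{\mathbf x_k\}$ converges to an eigenvector of $A$ with eigenvalue $\lambda_i$ and norm $\eta$.*

*(ii) For some $\lambda_i<\lambda_j$ and some choice of $\mathbf q_i,\mathbf q_j$ in (5), we have $\eta=\eta_{ij}$, $\mathbf x_{2k}\to\mathbf p_+$ and $\mathbf x_{2k+1}\to\mathbf p_-$.*

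*Proof* Let $\sigma=1/\eta=\lim\sigma_k$. Let $S$ be the set of distinct eigenvalues $\mu$ of $M$ on whose eigenspaces $\mathbf x_0$ has a nonzero projection, and let $\mathbf u_\mu$ be that projection, normalized. Since $M-\sigma_kI$ is invertible, (4) gives $\tau_k\ne0$ and, by induction,

$$\mathbf y_k=\sum_{\mu\in S}a_{k,\mu}\mathbf u_\mu,\qquad a_{k+1,\mu}=\frac{\tau_k}{\mu-\sigma_k}\,a_{k,\mu}\neq0. \tag{6}$$

Suppose that $\mu,\nu\in S$ and $|\mu-\sigma|<|\nu-\sigma|$. Each step multiplies $|a_{k,\nu}/a_{k,\mu}|$ by $|\mu-\sigma_k|/|\nu-\sigma_k|$, which has a limit less than $1$. As $|a_{k,\mu}|\le1$, it follows that $a_{k,\nu}\to0$. Thus all coefficients tend to zero except possibly those of the one or two points of $S$ nearest to $\sigma$.

*Case 1: one nearest point $\mu$.* Its coefficient $a_k$ satisfies $|a_k|\to1$, and (3) gives

$$0<\frac1{\|\mathbf x_{k+1}\|}=\mu\,a_ka_{k+1}+o(1). \tag{7}$$

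Since $\mu>0$, this forces $a_ka_{k+1}\to1$. So $a_k$ eventually has constant sign, and $\mathbf x_k$ converges to one of $\pm\mathbf u_\mu/\mu$. This is (i).

*Case 2: two nearest points $\sigma-d$ and $\sigma+d$, with $d>0$.* Their respective coefficients $a_k,b_k$ satisfy $a_k^2+b_k^2\to1$. Taking norms in (4) gives $|\tau_k|\to d$. Since $\tau_k\ge\sigma_{k+1}-\sigma_k\to0$, in fact $\tau_k\to d$. By (6),

$$a_{k+1}/a_k\to-1,\qquad b_{k+1}/b_k\to1. \tag{8}$$

Now (3) gives

$$\sigma_{k+1}=-(\sigma-d)a_k^2+(\sigma+d)b_k^2+o(1)=\sigma+d-2\sigma a_k^2+o(1),$$

so $a_k^2\to d/(2\sigma)=\theta$ and $b_k^2\to1-\theta$. By (8), both $(-1)^ka_k$ and $b_k$ eventually have constant sign. Absorbing these signs into the eigenvectors gives (ii).

The two alternatives exclude each other because $\mathbf p_+\ne\mathbf p_-$. □

**Corollary 1** *Under the hypotheses of Theorem 1, conclusion (i) holds if and only if $\limsup_k\mathbf y_k^T\mathbf y_{k+1}=1$. It holds, in particular, whenever $\eta$ is not one of the finitely many numbers $\eta_{ij}$ with $\lambda_i<\lambda_j$.*

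*Proof* In (i), $\mathbf y_k^T\mathbf y_{k+1}\to1$. In (ii), $\mathbf y_k^T\mathbf y_{k+1}\to1-2\theta<1$ and $\eta=\eta_{ij}$. □

Alternative (ii) cannot be dropped for any admissible $A$ and $\gamma$, since the next proposition applies to any two consecutive distinct eigenvalues.

**Proposition 1** *Let $\gamma>\max(0,-\lambda_1)$, and let $\lambda_i<\lambda_j$ be eigenvalues whose mean is not an eigenvalue of $A$. Then $\mathbf x_0=\mathbf p_+$ is regular and generates the sequence $\mathbf p_+,\mathbf p_-,\mathbf p_+,\dots$, which has constant norm and does not converge.*

*Proof* Write $\mu_i=\sigma-d$, $\mu_j=\sigma+d$ and $\mathbf y_\pm=\sigma\mathbf p_\pm$. By assumption, $M-\sigma I$ is invertible. From (5),

$$(M-\sigma I)\mathbf y_\mp=d\,\mathbf y_\pm,\qquad \mathbf y_+^T\mathbf y_-=1-2\theta=1-d/\sigma .$$

Hence $H(\mathbf p_\pm)\mathbf y_\mp=\sigma\mathbf y_\pm$, that is, $H(\mathbf p_\pm)\mathbf p_\mp=\mathbf y_\pm$. These systems are nonsingular because

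$$\det H(\mathbf p_\pm)=\left(1+\sigma\mathbf y_\pm^T(M-\sigma I)^{-1}\mathbf y_\pm\right)\det(M-\sigma I)=\frac\sigma d\det(M-\sigma I)\ne0 .$$

□

### 2.2 Newton's method for almost every initial vector

Kim's assertion is correct once a Lebesgue null set of initial vectors is excluded. We prove this using a standard principle from dynamics: a set of finite measure that is mapped into itself, while its measure is multiplied by a factor greater than one, must be null. We first compute the Jacobian of the Newton map.

Choose orthonormal coordinates in which $A$ is diagonal, and put $\varphi(\mathbf x)=|x_1\cdots x_N|$. With $\sigma=1/\|\mathbf x\|$ and $\mathbf y=\sigma\mathbf x$, let $\Omega$ be the open set of $\mathbf x\neq0$ for which $H(\mathbf x)$ and $M-\sigma I$ are invertible. On $\Omega$ define

$$T(\mathbf x)=H(\mathbf x)^{-1}\mathbf y,\qquad P=I-\mathbf y\mathbf y^T,\qquad \mathbf w=PT(\mathbf x),\qquad \beta=1-\sigma\mathbf y^TT(\mathbf x).$$

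Then $(M-\sigma I)T(\mathbf x)=\beta\mathbf y$, so $\beta\ne0$. Therefore

$$g=\frac{\sigma^2\|\mathbf w\|^2}{|\beta|},\qquad \rho=\frac{|\sigma\beta|^N}{|\det(M-\sigma I)|}$$

are continuous functions on $\Omega$, and $\rho>0$.

**Lemma 1** *On $\Omega$ we have $\varphi\circ T=\rho\,\varphi$ and $|\det DT|=g\rho$.*

*Proof* The $j$th coordinate of $T(\mathbf x)$ is $\sigma\beta x_j/(\mu_j-\sigma)$, which gives the first identity.

For the second, differentiate $(M-\sigma P)T=\mathbf y$, using $D\sigma=-\sigma^2\mathbf y^T$ and $D\mathbf y=\sigma P$. The result is

$$H\,DT=\sigma\beta P-\sigma^2\left(\mathbf w\mathbf y^T+\mathbf y\mathbf w^T\right).$$

Take an orthonormal basis whose first vector is $\mathbf y$ and whose second vector $\mathbf v$ satisfies $\mathbf w=\|\mathbf w\|\mathbf v$. In this basis the right side is

$$\begin{bmatrix}0&-\sigma^2\|\mathbf w\|\\-\sigma^2\|\mathbf w\|&\sigma\beta\end{bmatrix}\oplus\sigma\beta I_{N-2},$$

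so $|\det(H\,DT)|=\sigma^4\|\mathbf w\|^2|\sigma\beta|^{N-2}$. Also $\det(M-\sigma I)=\det(H-\sigma\mathbf y\mathbf y^T)=\beta\det H$. Dividing by $|\det H|$ gives the second identity. □

**Theorem 2** *Let $\gamma>\max(0,-\lambda_1)$. Almost every $\mathbf x_0\in\mathbb R^N$ is regular and has the following property: if $\{\|\mathbf x_k\|\}$ converges, then $\{\mathbf x_k\}$ converges to an eigenvector of $A$ with some eigenvalue $\lambda_i$ and norm $\frac\gamma{\gamma+\lambda_i}$.*

*Proof* Let $C\subset\Omega$ be the set of points on the cycles of Proposition 1, over all choices of eigenvalues and eigenvectors. At $\mathbf p\in C$, with $c=1-2\theta\in(0,1)$, we have $\beta=1-c$ and $\sigma^2\|\mathbf w\|^2=1-c^2$. Hence $g(\mathbf p)=1+c>1$.

Fix $\mathbf p\in C$, and choose $\epsilon>0$ so small that $g\rho^\epsilon>1$ at both $\mathbf p$ and $T(\mathbf p)$. The measure $dm=\varphi^{\epsilon-1}d\mathbf x$ is finite on bounded sets and has the same null sets as Lebesgue measure. By Lemma 1, the Jacobian of $T$ with respect to $m$ is $g\rho\cdot\rho^{\epsilon-1}=g\rho^\epsilon$.

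By the inverse function theorem and change of variables, there are an open ball $V$ about $\mathbf p$ and a constant $\kappa>1$ such that $T^2$ maps $V$ diffeomorphically onto its image and $m(T^2B)\ge\kappa\,m(B)$ for every Borel set $B\subset V$. The Borel set

$$K_V=\{\mathbf x: T^{2n}(\mathbf x)\in V\text{ for all }n\ge0\}$$

satisfies $T^2K_V\subset K_V$. Thus $\kappa\,m(K_V)\le m(K_V)<\infty$, and $K_V$ is Lebesgue null. Countably many such balls cover $C$. Let $K$ be the union of the corresponding null sets $K_V$.

Now let $U=\{\mathbf x\in\Omega:\varphi(\mathbf x)\ne0\}$. Its complement consists of the coordinate hyperplanes, finitely many spheres, and the zeros of $\det H$. This complement is null, because $\det H$ is real analytic on the connected set $\mathbb R^N\setminus\{0\}$ and is nonzero on $C$.

Since $\lambda_1<\lambda_N$, no point of $U$ is an eigenvector. The identity $(M-\sigma I)T(\mathbf x)=\beta\mathbf y$ therefore shows that $\mathbf w\ne0$ on $U$. By Lemma 1, $T|_U$ is a local diffeomorphism, so preimages of null sets under it are null. Consequently, for almost every $\mathbf x_0$, the whole sequence is defined and lies in $U\setminus K$.

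Such an $\mathbf x_0$ is regular. If its norms converge, their limit is positive, since $\|\mathbf x_{k+1}\|\ge1/\|M\|$ by (3). So Theorem 1 applies. As $\varphi(\mathbf x_0)\ne0$, the set $S$ in its proof is the whole spectrum of $M$. In Case 2 the two nearest eigenvalues would therefore be consecutive, and $\mathbf x_{2k}$ would converge to a point of $C$. The even iterates would eventually stay in one of the chosen balls, and hence lie in $K$, which is excluded. Thus (i) holds. □

### 2.3 Newton's method for $\gamma<0$: global convergence

Theorem 3 of [3] concerns a truncated iteration, namely (2) with $\sigma_k=1/\min(1,\|\mathbf x_k\|)$, where $\mathbf y_k=\mathbf x_k/\|\mathbf x_k\|$ is still a unit vector. Identities (3) and (4) hold for any choice of $\sigma_k$, so the argument of Case 1 is available here too.

In [3] it is also assumed that $2\gamma+\lambda_1+\lambda_N>0$, which we do not need. The initial vector there is Gaussian, so it satisfies our condition on $\mathbf x_0$ with probability one.

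**Theorem 3** *Let $0<-\lambda_1<\lambda_2$ and $-\lambda_2<\gamma<0$, and let $\mathbf q_1$ be a unit eigenvector for $\lambda_1$. If $\{\mathbf x_k\}_{k\ge0}$ satisfies the truncated iteration and $\mathbf q_1^T\mathbf x_0\ne0$, then it converges to one of $\pm\frac\gamma{\gamma+\lambda_1}\mathbf q_1$.*

*Proof* Take $A$ diagonal, with $\mathbf q_1=\mathbf e_1$. For $j\ge2$ the hypotheses give $\mu_j<0$, $\mu_1>1$ and $\mu_1+\mu_j<2$. Hence $|\mu_1-s|<|\mu_j-s|$ for every $s\ge1$. The shifts $\sigma_k$ are at least $1$, and they are bounded by (3). By compactness, there is $c<1$ such that $|\mu_1-\sigma_k|\le c\,|\mu_j-\sigma_k|$ for all $k$ and all $j\ge2$.

We claim that if $y_{k,1}\ne0$, then

$$y_{k+1,1}\neq0\qquad\text{and}\qquad\left|\frac{y_{k+1,j}}{y_{k+1,1}}\right|\le c\left|\frac{y_{k,j}}{y_{k,1}}\right|\quad(j\ge2).$$

If $\tau_k\ne0$, this follows by dividing the coordinates of (4). If $\tau_k=0$, then $\mathbf y_{k+1}$ is an eigenvector of $M$ with the positive eigenvalue $\sigma_k$, so $\mathbf y_{k+1}=\pm\mathbf e_1$ and the claim again holds.

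It follows that $|y_{k,1}|\to1$, so (7) holds with $\mu=\mu_1$ and $a_k=y_{k,1}$. As in Case 1, $a_k$ eventually has constant sign and $\|\mathbf x_k\|\to1/\mu_1$. □

## 3 A numerical example

The following counterexample to [3, Theorem 1] can be checked by hand. Take

$$A=\begin{bmatrix}0&0\\0&2\end{bmatrix},\qquad\gamma=1,\qquad\mathbf p_\pm=\frac14\begin{bmatrix}\pm1\\ \sqrt3\end{bmatrix}.$$

Then $\|\mathbf p_\pm\|=\frac12$, while the excluded norms $\frac\gamma{\gamma+\lambda_j}$ are $1$ and $\frac13$. The matrix in (2) satisfies

$$H(\mathbf p_\pm)=\frac12\begin{bmatrix}-1&\pm\sqrt3\\ \pm\sqrt3&5\end{bmatrix},\qquad\det H(\mathbf p_\pm)=-2,\qquad H(\mathbf p_\pm)\,\mathbf p_\mp=\frac12\begin{bmatrix}\pm1\\ \sqrt3\end{bmatrix}=\frac{\mathbf p_\pm}{\|\mathbf p_\pm\|}.$$

Starting from $\mathbf p_+$, the sequence is therefore uniquely computable and alternates between $\mathbf p_+$ and $\mathbf p_-$. Every hypothesis of [3, Theorem 1] holds with $\eta=\frac12$. Both conclusions fail: $\eta$ is not of the form $\frac\gamma{\gamma+\lambda_j}$, and the sequence does not converge.

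The error in [3] occurs shortly after its display (10). There $\epsilon=\limsup_k\mathbf y_k^T\mathbf y_{k+1}$ is assumed to be less than $1$, and $\mathcal J_0$ indexes the nonzero coordinates of $\mathbf x_0$. The inequality

$$\min_{j\in\mathcal J_0}|\eta\mu_j-1|\ge1-\epsilon$$

is taken to imply

$$\eta\le\frac{\epsilon}{\max_{j\in\mathcal J_0}\mu_j}\qquad\text{or}\qquad\eta\ge\frac{2-\epsilon}{\min_{j\in\mathcal J_0}\mu_j}.$$

This overlooks the possibility that the numbers $\eta\mu_j-1$ have different signs. In the example, $\epsilon=\eta=\frac12$ and these numbers are $\pm\frac12$. The first inequality holds, but neither $\eta\le\frac16$ nor $\eta\ge\frac32$ does.

## 4 Conclusion

Under the hypotheses of [3, Theorem 1], the two identities (3) and (4) determine the limiting behavior of the Newton iterates. They converge to an eigenvector unless two eigenvalues present in the initial vector tie for nearest to the limiting shift. In that case they asymptotically alternate between the points (5). Ties occur for every admissible $A$ and $\gamma$, so the original statement needs correction. They occur only for a null set of initial vectors, so it remains valid with probability one for a Gaussian initial vector.
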